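\documentclass[preprint,11pt]{elsarticle}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Notation}[Theorem]{Notation}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dB}{d_{\mathrm B}}

\begin{document}

\begin{frontmatter}

\title{Low-Rank Density Matrices from Sparse Categorical Data:\\ Convex Recovery and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The density matrix of a probability table with $d$ categories and $k$ classes is $\rho=AA^\top$, where $A$ is the entrywise square root of the table. Its leading eigenvectors define a supervised embedding. We determine how accurately both objects can be recovered from $N$ i.i.d.\ observations. Suppose that $d\ge k$, that $\rho$ has rank $r\le d/3$, and that its nonzero eigenvalues lie within a factor $\kappa$ of each other, where $\kappa\ge2$. Up to absolute constants, the minimax squared Bures error is
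\[
\min\bigl\{1,\ rd/N,\ \sqrt{\kappa d/N}\bigr\}.
\]
For $r\ge2$, the minimax average squared sine of the principal angles of the embedding is of order $\min\{1,\kappa rd/N,\kappa\sqrt{d/N}\}$. Thus, for bounded $\kappa$, any fixed accuracy is reached with $O(d)$ observations, whatever the rank and the number of classes. No incoherence condition or lower bound on the cell probabilities is needed. The rates are attained by one estimator, which is computed by convex optimization, uses neither $r$ nor $\kappa$, and satisfies an oracle inequality for every table.
\end{abstract}

\begin{highlights}
\item Minimax rates for low-rank density matrices and their embeddings ($d\ge\max(k,3r)$)
\item At bounded condition number and fixed accuracy, the sample size is independent of the rank
\item A convex regularization of the square-root lifting attains the rates adaptively
\item A moment bound for trimmed random matrices avoids logarithmic factors
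\end{highlights}

\end{frontmatter}

\section{Introduction}

Labeled categorical data are usually summarized by a table that counts how often each of $d$ categories occurs in each of $k$ classes. When categories and classes are both numerous, most cells of this table are empty. A spectral summary of the table is then useful only if it can be learned from far fewer observations than there are cells.

One classical summary is the singular value decomposition of the entrywise square root of the table. It was proposed by Domenges and Volle \cite{DV} and by Rao \cite{Rao} as a Hellinger alternative to correspondence analysis. Bosch-Romeu, Falc\'o and Rodr\'iguez-Gallego \cite{BFR} recently built a supervised method on it. They regard $\rho=AA^\top$, with $A$ the square root of the normalized table, as a density matrix, and they embed the data in its leading eigenspace. Their aim is an embedding that remains stable for sparse data in high dimension. Their perturbation bound, however, assumes that all entries of the class profiles are at least $p_{\min}>0$, and it needs more than $p_{\min}^{-2}\ge d^2$ observations in every class. The method itself also fails on sparse tables: even at rank one, its eigenvector can be inconsistent when there are $o(dk)$ observations (Proposition~\ref{prop:plugin}).

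The literature on low-rank count matrices places the rank constraint on the probabilities and not on their square roots. The likelihood methods of \cite{CX,CZL} are analyzed under upper and lower bounds on the entries. Without a lower bound, guarantees are known in Frobenius norm \cite{MD}, and the optimal $\ell_1$ error for a table of rank $R$ with $d\ge k$ is known to be about $\sqrt{Rd/N}$ \cite{JO,CKT}; see \cite{TCKTZ} for a recent extension to tensors. If $A$ has rank $r$, then $R\le r(r+1)/2$. These results therefore give a squared Hellinger error of about $r\sqrt{d/N}$, which is small only when $N\gg r^2d$.

In this work we find the optimal rates. Counting parameters suggests a squared error of order $rd/N$, and we attain this with no condition on the entries or on the singular vectors. The parameter count is only part of the answer. If $\lambda_1$ is the largest eigenvalue of $\rho$, the squared error is also at most of order $\sqrt{r\lambda_1d/N}$, and $r\lambda_1$ never exceeds the condition number of $\rho$ on its range. A well-conditioned density matrix can therefore be learned to any fixed accuracy from a bounded number of observations per category, however large its rank.

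Three facts lead to this conclusion. In square-root coordinates the negative Poisson log-likelihood is convex, and its optimality condition lets us ignore any set of cells at a cost proportional to its mass. A nonnegative matrix with small spectral norm has most of its mass on a few cells of each row and column. On those cells the noise is spectrally small, once $O(d+k)$ observations have been set aside.

Several ingredients have known origins. Penalizing the square root of a density goes back to Good and Gaskins \cite{GG}, and the robustness of maximum likelihood on convex models is discussed by Baraud and Birg\'e \cite{BB}. We handle the nuclear norm as in \cite{NW}. Trimming a sparse random matrix is an idea of \cite{FO,LLV}, and non-backtracking walks are used to bound spectra in \cite{BBK}. To our knowledge, the rates, the oracle inequality and the moment bound of Lemma~\ref{lem:trim} are new.

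\subsection{Contributions}

\begin{itemize}
\item \textbf{Minimax rates.}
Consider i.i.d.\ sampling, $d\ge\max(k,3r)$, rank $r$, and condition number at most $\kappa$, where $\kappa\ge2$. We prove matching upper and lower bounds for the square-root table, for the density matrix and, when $r\ge2$, for the embedding (Theorem~\ref{thm:main}). They are sharp up to absolute constants in all the parameters.

\item \textbf{A convex estimator with a guarantee for every table.}
The upper bounds follow from an oracle inequality that assumes nothing about the table (Theorem~\ref{thm:oracle}). It covers surveys with several questions and tables that are only close to one with a low-rank density matrix.

\item \textbf{A moment bound for trimmed random matrices.}
We control the singular values of a sparse, heavy-tailed random matrix with an arbitrary support pattern, without logarithmic loss (Lemma~\ref{lem:trim}).

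\item \textbf{A classification guarantee.}
Suppose that the questions are independent within each class, that $\rho$ has rank $r$, and that the class priors are the training proportions. Then $n$ respondents give excess risk $O(\sqrt{r(d+k)/n})$ over the Bayes rule (Corollary~\ref{cor:class}).
\end{itemize}

\subsection{Paper organization}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:est} defines the estimator. Section~\ref{sec:theory} proves the oracle inequality, and Section~\ref{sec:minimax} proves the minimax theorem. Sections~\ref{sec:class} and~\ref{sec:alg} treat classification and computation. The last two sections discuss limitations and open questions.

\section{Tables, Density Matrices and Sampling}
\label{sec:model}

\begin{Notation}[Cells, lines and norms]
A \emph{table} is a nonnegative $d\times k$ matrix whose entries sum to $1$. We put $D=d+k$. A \emph{cell} is a pair $c=(i,y)$, with matrix unit $E_c$, and a \emph{line} is a row or a column. For a set $\Omega$ of cells, $P(\Omega)=\sum_{c\in\Omega}P_c$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.
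\end{Notation}

\begin{Definition}[Amplitude matrix, density matrix and embedding]
The amplitude matrix of a table $P$ is its entrywise square root $A=\sqrt P$. Its density matrix is $\rho=AA^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ summing to $1$. The $r$-dimensional embedding is given by a matrix $U_r\in\R^{d\times r}$ of $r$ leading orthonormal eigenvectors of $\rho$.
\end{Definition}

\begin{Example}[Degree-corrected block tables]
Let $P_{iy}=a_ib_y\Lambda_{f(i),f'(y)}$, where $f$ and $f'$ assign categories and classes to $r$ groups, and $a$, $b$, $\Lambda$ are nonnegative. Then $A$ has the same form, so $\rho$ has rank at most $r$. The weights may be arbitrarily uneven, and $\Lambda$ may have zeros.
\end{Example}

\begin{Assumption}[Sampling]
\label{ass:sampling}
A \emph{sample of size $N$ from $P$} consists of independent random tables $M_1,\dots,M_N$ with $\frac1N\sum_s\E M_s=P$. Its empirical table is $\widehat P=\frac1N\sum_sM_s$.
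\end{Assumption}

\begin{Example}[Three sampling schemes]
\label{ex:schemes}
\leavevmode
\begin{enumerate}
\item[(i)] In \emph{i.i.d.\ sampling}, $M_s=E_{c_s}$, with cells $c_s$ drawn independently from $P$.
\item[(ii)] In the survey model of \cite{BFR}, class $y$ has $n_y\ge1$ independent respondents, and $n=\sum_yn_y$. Each of them answers $q$ questions independently, question $j$ with law $p_{j,y}$. The rows are the possible answers to all the questions. Each answer given is one observed cell, so $N=nq$. The part of column $y$ of $P$ that belongs to question $j$ is $\frac{n_y}{nq}\,p_{j,y}$. Here $\rho$ is the population version of the count-based operator of \cite{BFR}.
\item[(iii)] If the answers of a respondent are arbitrarily dependent, take $M_s=x_s\mathbf e_{y_s}^\top/q$, where $x_s$ is the one-hot answer vector and $y_s$ the class. The assumption then holds with $N=n$.
\end{enumerate}
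\end{Example}

\begin{Definition}[Distances]
The \emph{Bures distance} $\dB(\rho,\rho')$ is the minimum of $\|X-X'\|_F$ over matrices of equal size with $XX^\top=\rho$ and $X'X'^\top=\rho'$. It is a metric \cite{BJL}. For two $r$-dimensional subspaces with orthogonal projectors $\Pi$ and $\Pi'$, the principal angles satisfy
\[
\|\sin\Theta\|_F=\|(I-\Pi')\Pi\|_F=\|\Pi-\Pi'\|_F/\sqrt2 ,
\]
which is also a metric.
\end{Definition}

For two tables, $\|A-A'\|_F$ is $\sqrt2$ times their Hellinger distance, and $\dB(\rho,\rho')\le\|A-A'\|_F$.

The estimator of \cite{BFR} is the density matrix $\rho_{\mathcal D}$ of $\widehat P$. It can fail for as long as most cells are empty.

\begin{Proposition}[Inconsistency of the unregularized embedding]
\label{prop:plugin}
In scheme (ii), let $q=1$ and $n_y=N/k$, and let every class have the law $p=\bigl(\frac12,\frac1{2(d-1)},\dots,\frac1{2(d-1)}\bigr)$. Then $\rho=\sqrt p\sqrt p^{\,\top}$ has rank one. If $N\to\infty$ and $N/(dk)\to0$, a leading unit eigenvector $\widehat u$ of $\rho_{\mathcal D}$ satisfies $\limsup\E\langle\widehat u,\sqrt p\rangle^2\le\frac12$.
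\end{Proposition}

\begin{proof}
Write $\sqrt p=(\mathbf e_1+v)/\sqrt2$, where the unit vector $v$ is constant on the last $d-1$ coordinates. Each column of $\sqrt{\widehat P}$ has at most $N/k$ nonzero entries. By Cauchy--Schwarz, $v^\top\rho_{\mathcal D}v\le N/(k(d-1))\to0$. The largest eigenvalue of $\rho_{\mathcal D}$ is at least $(\rho_{\mathcal D})_{11}$, which tends to $\frac12$ in probability. Hence $\langle\widehat u,v\rangle\to0$ in probability, and the claim follows.
\end{proof}

\section{Constructing the Estimator from the Empirical Table}
\label{sec:est}

The matrix $\sqrt{\widehat P}$ minimizes $\frac12\|B\|_F^2-\sum_c\widehat P_c\log B_c$ over nonnegative $B$. Up to scaling and an additive constant, this is the negative log-likelihood of Poisson counts with means $NB_c^2$. It is convex in the amplitudes, so a convex rank penalty can be added.

\begin{Definition}[Regularized amplitude lifting]
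Call a set $\mathcal K$ of nonnegative $d\times k$ matrices \emph{admissible} if it is closed and convex and contains an entrywise positive matrix. For $\tau\ge0$, define
\begin{equation}
\label{eq:program}
\widehat B(\mathcal K,\tau):=\operatorname*{arg\,min}_{B\in\mathcal K}\Bigl\{\tfrac12\|B\|_F^2-\sum_{c:\,\widehat P_c>0}\widehat P_c\log B_c+\tau\|B\|_*\Bigr\}.
\end{equation}
\end{Definition}

The objective is proper, lower semicontinuous and $1$-strongly convex. The minimizer therefore exists and is unique, and it is positive wherever $\widehat P$ is.

\begin{Definition}[Two-stage estimator]
\label{def:estimator}
Take two independent samples of size $N$ from $P$, and put $L=11+\lceil\log_4D\rceil$.
\begin{enumerate}
\item From the first sample, compute $\widehat B_j=\widehat B\bigl(\R_{\ge0}^{d\times k},2^j/\sqrt N\bigr)$ for $j=0,\dots,L$.
\item From the second sample, compute $\widehat A=\widehat B(\mathcal K_0,0)$, where $\mathcal K_0$ is the convex cone generated by $\widehat B_0,\dots,\widehat B_L$ and the all-ones matrix.
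\end{enumerate}
Set $\widehat\rho=\widehat A\widehat A^\top$, and let $\widehat U_r$ hold $r$ leading orthonormal eigenvectors of $\widehat\rho$.
\end{Definition}

\begin{Proposition}[Normalization]
We have $\|\widehat A\|_F=1$. Hence $\widehat\rho$ is the density matrix of a table.
\end{Proposition}

\begin{proof}
On the ray $\{t\widehat A:t>0\}\subset\mathcal K_0$, the objective is $\frac12t^2\|\widehat A\|_F^2-\log t$ plus a constant. Its derivative vanishes at $t=1$.
\end{proof}

\section{Theoretical Analysis of the Regularized Lifting}
\label{sec:theory}

We first find a sparse set of cells that carries most of the mass. We then bound the noise on such a set and show that the estimator is insensitive to the remaining cells. The sparse set and the trimming below are used only in the analysis.

\subsection{Sparse support from a small leading eigenvalue}

\begin{Definition}[Mass outside a sparse set]
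For an integer $\Delta\ge1$, a set of cells is \emph{$\Delta$-sparse} if it has at most $\Delta$ cells in every line. Let $\mu_\Delta(P)$ be the minimum of $P(\Omega^c)$ over $\Delta$-sparse sets $\Omega$. It is nonincreasing in $\Delta$, and $\mu_D(P)=0$.
\end{Definition}

\begin{Lemma}[Sparse support]
\label{lem:sparse}
Every table satisfies $\mu_\Delta(P)\le\lambda_1D/(4\Delta)$.
\end{Lemma}

\begin{proof}
For $a_1\ge a_2\ge\dots\ge0$ we have the standard Stechkin-type bound
\[
\sum_{j>\Delta}a_j^2\le\frac1\Delta\Bigl(\sum_{j\le\Delta}a_j\Bigr)\Bigl(\sum_{j>\Delta}a_j\Bigr)\le\frac1{4\Delta}\Bigl(\sum_ja_j\Bigr)^2.
\]
Select $\Delta$ largest entries in each line of $A$, or the whole line if it is shorter. Let $\Omega$ consist of the cells selected in both their row and their column. Since $A$ is nonnegative,
\[
P(\Omega^c)\le\frac{\|A\one\|_2^2+\|A^\top\one\|_2^2}{4\Delta}\le\frac{\lambda_1(k+d)}{4\Delta}.\qedhere
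\]
\end{proof}

\subsection{A moment bound for the trimmed noise matrix}

\begin{Notation}[Noise matrix]
\label{not:noise}
Given the sample, draw cells $c_1,\dots,c_N$ independently, $c_s$ with law $M_s$. Unconditionally, these cells are independent, and
\begin{equation}
\label{eq:intensity}
\sum_s\Pr(c_s=c)=NP_c .
\end{equation}
Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs, independent of everything else. For $\Omega\subset\supp P$, put $I_\Omega=\{s:c_s\in\Omega\}$. For $T\subset I_\Omega$, put
\[
Y_T=\sum_{s\in T}\varepsilon_sw_sE_{c_s},\qquad w_s=(NP_{c_s})^{-1/2}.
\]
\end{Notation}

The entries of $Y_{I_\Omega}$ have variance $1$ on $\Omega$, but rare cells make them heavy-tailed. Even for Gaussian entries on a $\Delta$-sparse set, the spectral norm need not be $O(\sqrt\Delta)$, because of a logarithmic term \cite{BvH}. We therefore discard a few observations and bound the total excess of the singular values over $C\sqrt\Delta$.

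\begin{Lemma}[Trimmed noise]
\label{lem:trim}
Let $\Omega\subset\supp P$ be $\Delta$-sparse. There is a set $T\subset I_\Omega$, determined by $c_1,\dots,c_N$, such that
\[
\E|I_\Omega\setminus T|\le D
\qquad\text{and}\qquad
\E\sum_j\bigl(\sigma_j(Y_T)-2^9\sqrt\Delta\bigr)_+^2\le2^{17}D .
\]
\end{Lemma}

\begin{proof}
In each line, order the indices $s\in I_\Omega$ whose cell lies in that line by increasing $w_s$, breaking ties by index. The line \emph{accepts $s$ at level $v$} if the squared weights up to and including $s$ sum to at most $v$. Let $T(v)$ be the set of indices accepted at level $v$ by both their row and their column. In any line, the squared weights of $T(v)$ sum to at most $v$. We take
\[
V=8\Delta,\qquad T=T(V).
\]

\medskip
\noindent\emph{Step 1: few observations are discarded.}
Fix a line and an integer $t\ge1$. Let $\Sigma_t$ be the sum of $\min(w_s^2,V/t)$ over the indices of $I_\Omega$ in that line. Suppose that the line rejects at least $t$ indices at level $V$. Then the squared weights of all but the last $t-1$ indices sum to more than $V$. If none of these squared weights exceeds $V/t$, then $\Sigma_t>V$. Otherwise the last $t$ indices each contribute $V/t$. In both cases $\Sigma_t\ge V$.

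The variable $t\Sigma_t/V$ is a sum of independent variables in $[0,1]$. By \eqref{eq:intensity}, its mean is at most $t\Delta/V=t/8$. Chernoff's bound gives $\Pr(\Sigma_t\ge V)\le(e/8)^t$. The line thus rejects at most $\sum_{t\ge1}(e/8)^t<1$ indices on average. Summing over the $D$ lines proves the first claim.

\medskip
\noindent\emph{Step 2: reduction to non-backtracking walks.}
Let $p=\lfloor\log_4V\rfloor\ge1$. Form the bipartite multigraph whose vertices are the lines, with one edge for each $s\in T$, joining the row and the column of $c_s$. Expand the trace of the $2p$-th power of its signed, weighted adjacency matrix and average over the signs. This gives
\[
2\,\E_\varepsilon\sum_j\sigma_j(Y_T)^{2p}=\sum w_{s_1}\cdots w_{s_{2p}},
\]
where the sum runs over rooted closed walks of length $2p$ that are \emph{even}, meaning that every edge is used an even number of times.

Read such a walk with a stack: pop if the next edge is the one on top, and push it otherwise. The final stack is an even closed walk $\gamma$ with the same root, of some length $\ell\le2p$. It is \emph{non-backtracking}, meaning that consecutive edges differ.

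Fix $\gamma$ and one of the at most $4^p$ patterns of pushes and pops. The walk is then determined by the edges chosen at the $p-\ell/2$ pushes that are later popped. Each such edge $s$ is incident to the current vertex and contributes $w_s^2$. Summing over these choices from last to first gives at most $V^{p-\ell/2}$. Moreover, each edge of $\gamma$ is used at least twice and has $w_s^2\le V$. Therefore
\begin{equation}
\label{eq:nb}
\E_\varepsilon\sum_j\sigma_j(Y_T)^{2p}\le(4V)^p\sum_\gamma\prod_{s\in\gamma}\frac{w_s^2}V .
\end{equation}
Here $\gamma$ ranges over even, non-backtracking, rooted closed walks of length at most $2p$. The product is over the distinct edges of $\gamma$, of which there are at most $p$.

\medskip
\noindent\emph{Step 3: the contribution of one shape.}
The \emph{shape} of $\gamma$ is obtained by numbering its vertices and edges in order of first appearance. An edge whose first traversal reaches a new vertex is a \emph{tree edge}, and the others are \emph{excess edges}. We claim that, for a shape with $g$ excess edges,
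\begin{equation}
\label{eq:shape}
\E\sum_{\gamma\text{ of this shape}}\ \prod_{s\in\gamma}\frac{w_s^2}V\le D\,(g+1)^p\,V^{-g}.
\end{equation}

Let $\iota$ range over the deterministic assignments of lines to the vertices and of distinct indices to the tree edges, such that every edge of the shape joins the two lines of a cell of $\Omega$. Let $a_1(\iota),\dots,a_g(\iota)$ be the cells of the excess edges. Let $\pi(\iota)$ be the product of $(VNP_c)^{-1}$ over the cells of the tree edges. For a set $T'$ of indices, write $\iota\sqsubset T'$ for the event that each tree index lies in $T'$ and falls in its prescribed cell. The left side of \eqref{eq:shape} is at most
\begin{equation}
\label{eq:expand}
\sum_\iota\sum_S\frac{\pi(\iota)}{\prod_{j\le g}VNP_{a_j(\iota)}}\,
\Pr\bigl(\iota\sqsubset T,\ c_{s_j}=a_j(\iota)\text{ for all }j\bigr),
\end{equation}
where $S=(s_1,\dots,s_g)$ ranges over tuples of distinct indices not used by $\iota$.

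Let $T_S$ be the result of deleting the observations in $S$ and then trimming at level $V$. It depends only on the observations outside $S$, and
\[
T\setminus S\ \subset\ T_S\ \subset\ T\bigl((g+1)V\bigr).
\]
The first inclusion holds because deletion can only lower the cumulative sums. For the second, an index $s\in T_S$ has $w_s^2\le V$, so each deleted index that precedes it in a line has squared weight at most $V$. The probability in \eqref{eq:expand} is therefore at most
\[
\Pr(\iota\sqsubset T_S)\prod_j\Pr\bigl(c_{s_j}=a_j(\iota)\bigr)
\le\Pr\bigl(\iota\sqsubset T((g+1)V)\bigr)\prod_j\Pr\bigl(c_{s_j}=a_j(\iota)\bigr).
\]
Summing over $S$ with \eqref{eq:intensity} bounds \eqref{eq:expand} by
\[
V^{-g}\,\E\sum_{\iota\,\sqsubset\,T((g+1)V)}\pi(\iota).
\]
In the last sum, remove the leaves of the tree one at a time. Each tree edge contributes a factor of at most $g+1$, and the root has $D$ possible values. This proves \eqref{eq:shape}.

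\medskip
\noindent\emph{Step 4: counting shapes.}
A non-backtracking closed walk in a tree has length zero, so there is exactly one shape with $g=0$. Let $1\le g\le p$. The graph of the shape then has at most $p$ vertices.

The step that follows the first visit to vertex $i$ uses a new edge, because the walk cannot backtrack. Either this step discovers vertex $i+1$, or it is the first traversal of an excess edge. Hence at most $g$ non-root vertices have a parent in the tree other than their predecessor. The graph is determined by its number of vertices, these exceptional vertex--parent pairs, and the endpoints of the excess edges. This leaves at most $p^{4g+1}$ graphs.

Every non-root vertex has degree at least $2$, the root has degree at least $1$, and the sum of $\deg-2$ over all vertices is $2g-2$. All degrees are thus at most $2g+1$. Each graph therefore carries at most $2(2g+1)^{2p}$ walks from the root of length at most $2p$. So there are at most $2p^{4g+1}(2g+1)^{2p}$ shapes with $g$ excess edges.

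\medskip
\noindent\emph{Step 5: summation.}
We have $V\ge4^p$. Also $p^4\le21\cdot2^p$ and $(2g+1)^2(g+1)\le26\cdot2^g$ for all positive integers $p$ and $g$. Since $g\le p$,
\[
1+\sum_{g=1}^p2p^{4g+1}(2g+1)^{2p}(g+1)^pV^{-g}\le1+2p^2\,546^p\le1638^p.
\]
With \eqref{eq:nb} and \eqref{eq:shape}, this gives $\E\sum_j\sigma_j(Y_T)^{2p}\le D(2^{16}\Delta)^p$. Put $\theta=2^9\sqrt\Delta$. For $x\ge0$ we have $(x-\theta)_+^2\le\theta^{2-2p}x^{2p}$, and also $4^{-p}\le4/V$. Hence
\[
\E\sum_j\bigl(\sigma_j(Y_T)-\theta\bigr)_+^2\le\theta^2\,4^{-p}D\le2^{17}D.\qedhere
\]
\end{proof}

\subsection{From the optimality condition to the noise matrix}

\begin{Lemma}[Comparison inequality]
\label{lem:compare}
Let $\mathcal K$ be admissible and $\tau\ge0$, and compute $\widehat B=\widehat B(\mathcal K,\tau)$ from a sample of size $N$ from $P$. Fix $B\in\mathcal K$ and $\Omega\subset\supp P$. Let $T\subset I_\Omega$ be determined by $c_1,\dots,c_N$, and put $h(W)=\tau\|W\|_*+\frac14\|W\|_F^2$. Then
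\begin{align*}
\E\|\widehat B-A\|_F^2\le C\Bigl\{&\|B-A\|_F^2+P(\Omega^c)+\sum_j\min\bigl(\tau^2,\tau\sigma_j(B)\bigr)\\
&+\frac{\E|I_\Omega\setminus T|}N+\E\sup_{W\in\mathcal K-B}\Bigl[\frac4{\sqrt N}\langle Y_T,W\rangle-h(W)\Bigr]\Bigr\}.
\end{align*}
\end{Lemma}

\begin{proof}
Put $\delta=\|B-A\|_F$, $\widehat W=\widehat B-B$ and $\Gamma=\{c\in\Omega:A_c\le2B_c\}$. For $W\in\mathcal K-B$, define
\[
\phi_W(c)=\min(1,W_c/B_c)\quad(c\in\Gamma),\qquad\phi_W(c)=0\quad(c\notin\Gamma).
\]
Since $W\ge-B$ entrywise, $|\phi_W|\le1$.

\medskip
\noindent\emph{Step 1: a deterministic inequality.}
Differentiate the objective in \eqref{eq:program} at $\widehat B$ along the segment towards $B$. By optimality and the convexity of the nuclear norm,
\[
\|\widehat W\|_F^2+\langle B,\widehat W\rangle=\langle\widehat B,\widehat W\rangle
\le\sum_{c:\,\widehat P_c>0}\widehat P_c\frac{\widehat W_c}{\widehat B_c}+\tau\bigl(\|B\|_*-\|\widehat B\|_*\bigr).
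\]
In this sum $\widehat W_c/\widehat B_c\le1$. When $B_c>0$, we also have $\widehat W_c/\widehat B_c\le\widehat W_c/B_c$. The sum is therefore at most $\langle\widehat P,\phi_{\widehat W}\rangle+\widehat P(\Gamma^c)$.

On $\Gamma$ we have $|P_c/B_c-B_c|\le3|A_c-B_c|$, and on every cell $-B_c\widehat W_c\le B_c^2$. Hence
\[
\langle P,\phi_{\widehat W}\rangle-\langle B,\widehat W\rangle\le3\delta\|\widehat W\|_F+\sum_{c\notin\Gamma}B_c^2 .
\]
Define
\[
\zeta=\widehat P(\Gamma^c)+\sum_{c\notin\Gamma}B_c^2,
\qquad
\Xi=\sup_{W\in\mathcal K-B}\bigl[\langle\widehat P-P,\phi_W\rangle-h(W)\bigr].
\]
The preceding bounds combine to
\begin{equation}
\label{eq:basic}
\tfrac34\|\widehat W\|_F^2\le\Xi+\zeta+3\delta\|\widehat W\|_F+\tau\bigl(\|\widehat W\|_*+\|B\|_*-\|B+\widehat W\|_*\bigr).
\end{equation}
If $A_c>2B_c$, then $A_c\le2(A_c-B_c)$. Thus $P(\Gamma^c)\le P(\Omega^c)+4\delta^2$, and
\begin{equation}
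\label{eq:zeta}
\E\zeta\le3P(\Gamma^c)+2\delta^2\le3P(\Omega^c)+14\delta^2 .
\end{equation}

\medskip
\noindent\emph{Step 2: the nuclear norm.}
Split the singular value decomposition as $B=B_1+B_2$, where $B_1$ holds the $m$ singular values that exceed $\tau$. Obtain $W_2$ by projecting $\widehat W$, on both sides, onto the orthogonal complements of the singular spaces of $B_1$. Then $W_1=\widehat W-W_2$ has rank at most $2m$, $\|W_1\|_F\le\|\widehat W\|_F$, and $\|B_1+W_2\|_*=\|B_1\|_*+\|W_2\|_*$. By the triangle inequality, the last bracket in \eqref{eq:basic} is at most
\[
2\|W_1\|_*+2\|B_2\|_*\le2\sqrt{2m}\,\|\widehat W\|_F+2\|B_2\|_* .
\]
Using $ax\le x^2/4+a^2$ twice, we obtain
\begin{equation}
\label{eq:basic2}
\tfrac14\|\widehat W\|_F^2\le\Xi+\zeta+9\delta^2+8\sum_j\min\bigl(\tau^2,\tau\sigma_j(B)\bigr).
\end{equation}

\medskip
\noindent\emph{Step 3: symmetrization and contraction.}
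The quantity $\Xi$ is convex in $\widehat P$, and $\widehat P$ is the conditional mean of $\frac1N\sum_sE_{c_s}$ given the sample. By Jensen's inequality and the usual symmetrization with an independent copy of the cells,
\begin{align*}
\E\Xi&\le\E\sup_W\Bigl[\frac2N\sum_{s\in I_\Omega}\varepsilon_s\phi_W(c_s)-h(W)\Bigr]\\
&\le\frac{2\,\E|I_\Omega\setminus T|}N+\E\sup_W\Bigl[\frac2N\sum_{s\in T}\varepsilon_s\phi_W(c_s)-h(W)\Bigr].
\end{align*}
We now condition on the cells and apply the contraction argument of \cite{LT}. If $f$ is $\beta$-Lipschitz and $\Phi$ is any function, then for a uniform sign $\varepsilon$,
\begin{align*}
\E_\varepsilon\sup_W\bigl[\varepsilon f(W_c)+\Phi(W)\bigr]
&\le\tfrac12\sup_{W,W'}\bigl[\beta|W_c-W'_c|+\Phi(W)+\Phi(W')\bigr]\\
&=\E_\varepsilon\sup_W\bigl[\varepsilon\beta W_c+\Phi(W)\bigr].
\end{align*}
For $c\in\Omega$, the value $\phi_W(c)$ is a $(2/A_c)$-Lipschitz function of $W_c$. We may therefore replace $\phi_W(c_s)$ by $2W_{c_s}/A_{c_s}$, one index $s\in T$ at a time. This turns $\frac2N\sum_{s\in T}\varepsilon_s\phi_W(c_s)$ into $4\langle Y_T,W\rangle/\sqrt N$. The lemma now follows from \eqref{eq:zeta}, \eqref{eq:basic2} and $\|\widehat B-A\|_F\le\|\widehat W\|_F+\delta$.
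\end{proof}

\subsection{An oracle inequality for every table}

\begin{Theorem}[Oracle inequality]
\label{thm:oracle}
Let $P$ be any table. Compute $\widehat A$ from two independent samples of size $N$ that satisfy Assumption~\ref{ass:sampling}. Then, for every entrywise nonnegative $B\in\R^{d\times k}$ and every integer $\Delta\ge1$,
\[
\E\|\widehat A-A\|_F^2\le C\Bigl\{\|B-A\|_F^2+\mu_\Delta(P)+\sum_j\min\Bigl(\frac\Delta N,\ \sigma_j(B)\sqrt{\frac\Delta N}\Bigr)+\frac DN\Bigr\}.
\]
The same bound holds for $\E\,\dB(\widehat\rho,\rho)^2$.
\end{Theorem}

\begin{proof}
Since $\mu_D(P)=0$, we may assume that $\Delta\le D$. Rounding $\Delta$ up, at the cost of a factor $4$, we may then assume that $\Delta=4^i$ with $0\le i\le\lceil\log_4D\rceil$.

\medskip
\noindent\emph{Step 1: one candidate is accurate.}
The candidate $\widehat B_{11+i}$ uses $\tau=2^{11}\sqrt{\Delta/N}$. Let $\Omega\subset\supp P$ attain $\mu_\Delta(P)$, and take $T$ from Lemma~\ref{lem:trim}. By von Neumann's trace inequality,
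\[
\sup_W\Bigl[\frac4{\sqrt N}\langle Y_T,W\rangle-h(W)\Bigr]\le\frac{16}N\sum_j\bigl(\sigma_j(Y_T)-2^9\sqrt\Delta\bigr)_+^2 .
\]
Lemmas~\ref{lem:trim} and~\ref{lem:compare} now give the stated bound for $\widehat B_{11+i}$.

\medskip
\noindent\emph{Step 2: aggregation.}
Condition on the first sample. Apply Lemma~\ref{lem:compare} to the second sample with $\mathcal K=\mathcal K_0$, $\tau=0$, comparison matrix $\widehat B_{11+i}$, $\Omega=\supp P$ and $T=I_\Omega$. Let $Q_1,\dots,Q_m$ be an orthonormal basis of the span of $\mathcal K_0$, so that $m\le L+2\le CD$. The supremum in the lemma is at most $\frac{16}N\sum_l\langle Y_T,Q_l\rangle^2$, and $\E\langle Y_T,Q_l\rangle^2\le1$ by \eqref{eq:intensity}. The conditional mean of $\|\widehat A-A\|_F^2$ is therefore at most $C(\|\widehat B_{11+i}-A\|_F^2+D/N)$. Taking expectations completes the proof, since $\dB(\widehat\rho,\rho)\le\|\widehat A-A\|_F$.
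\end{proof}

\begin{Corollary}[Bounds in terms of the spectrum]
\label{cor:spectrum}
In the setting of Theorem~\ref{thm:oracle}, the following hold.
\begin{enumerate}
\item[(a)] Let $P'$ be any table, with amplitude matrix $A'$, whose density matrix has rank $r$ and largest eigenvalue $\lambda_1'$. Then
\[
\E\|\widehat A-A\|_F^2\le C\Bigl(\|A'-A\|_F^2+\min\Bigl\{\frac{rD}N,\ \sqrt{\frac{r\lambda_1'D}N}\Bigr\}\Bigr).
\]
\item[(b)] Whatever the rank of $\rho$,
\[
\E\|\widehat A-A\|_F^2\le C\bigl(\lambda_1(\tr\rho^{1/2})^2D/N\bigr)^{1/3}.
\]
\end{enumerate}
\end{Corollary}

\begin{proof}
(a) We have $r\lambda_1'\ge1$ and $\|\widehat A-A\|_F^2\le2$, so we may assume that $N\ge D$. Then $r/N$ and $D/N$ are both at most the stated minimum. Take $B=A'$ in Theorem~\ref{thm:oracle}, and note that $\mu_\Delta(P)\le2\mu_\Delta(P')+2\|A'-A\|_F^2$. The choice $\Delta=D$ gives the first rate. For the second, use Lemma~\ref{lem:sparse} with $\Delta=\lceil\sqrt{\lambda_1'DN/r}\,\rceil$, for which
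\[
\frac{\lambda_1'D}\Delta+\frac{r\Delta}N\le2\sqrt{\frac{r\lambda_1'D}N}+\frac rN .
\]

(b) Let $\epsilon^3=\lambda_1(\tr\rho^{1/2})^2D/N$. We may assume that $\epsilon\le1$. Since $\sqrt{\lambda_1}\tr\rho^{1/2}\ge\tr\rho=1$, we have $D/N\le\epsilon$. Take $B=A$ and $\Delta=\lceil\lambda_1D/\epsilon\rceil$, which is at most $2\lambda_1D/\epsilon$ because $\lambda_1D\ge1$. Then $\mu_\Delta(P)\le\epsilon$ and $\sqrt{\Delta/N}\,\tr\rho^{1/2}\le\sqrt2\,\epsilon$.
\end{proof}

\subsection{Stability of the embedding}

\begin{Proposition}[From amplitudes to eigenspaces]
\label{prop:angles}
If $r<d$ and $\lambda_r>\lambda_{r+1}$, then
\[
\|\sin\Theta(\widehat U_r,U_r)\|_F^2\le\frac{8\,\|\widehat A-A\|_F^2}{\bigl(\sqrt{\lambda_r}-\sqrt{\lambda_{r+1}}\bigr)^2}.
\]
\end{Proposition}

\begin{proof}
The Araki--Yamagami inequality \cite{AY} states that $\|(XX^\top)^{1/2}-(X'X'^\top)^{1/2}\|_F\le\sqrt2\,\|X-X'\|_F$. The Davis--Kahan theorem, in the form of \cite[Theorem~2]{YWS}, states that the leading $r$-dimensional eigenspaces of symmetric matrices $\Sigma$ and $\Sigma'$ satisfy
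\[
\|\sin\Theta\|_F\le\frac{2\|\Sigma-\Sigma'\|_F}{\lambda_r(\Sigma)-\lambda_{r+1}(\Sigma)} .
\]
Apply these to $X=A$, $X'=\widehat A$, $\Sigma=\rho^{1/2}$ and $\Sigma'=\widehat\rho^{\,1/2}$.
\end{proof}

\section{Minimax Rates for the Operator and the Embedding}
\label{sec:minimax}

\begin{Definition}[Tables of given rank and condition number]
For $r\le\min(d,k)$, let $\mathcal T(r,\kappa)$ be the set of $d\times k$ tables whose density matrix has rank $r$ and satisfies $\lambda_1\le\kappa\lambda_r$.
\end{Definition}

\begin{Theorem}[Minimax rates]
\label{thm:main}
Let $d\ge k\ge r\ge1$, $d\ge3r$ and $\kappa\ge2$. Suppose that $N\ge2$ cells are drawn i.i.d.\ from $P$. With infima over all estimators and suprema over $P\in\mathcal T(r,\kappa)$,
\[
\inf_{\widetilde A}\sup_P\E\|\widetilde A-A\|_F^2\ \asymp\ \inf_{\widetilde\rho}\sup_P\E\,\dB(\widetilde\rho,\rho)^2\ \asymp\ \min\Bigl\{1,\ \frac{rd}N,\ \sqrt{\frac{\kappa d}N}\Bigr\}.
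\]
If moreover $r\ge2$, then
\[
\inf_{\widetilde U}\sup_P\frac1r\,\E\|\sin\Theta(\widetilde U,U_r)\|_F^2\ \asymp\ \min\Bigl\{1,\ \frac{\kappa rd}N,\ \kappa\sqrt{\frac dN}\Bigr\}.
\]
All three rates are attained by the estimator of Definition~\ref{def:estimator}, applied to two disjoint subsamples of size $\lfloor N/2\rfloor$.
\end{Theorem}

\begin{proof}
\emph{Step 1: upper bounds.}
The three losses of this estimator are at most $2$, and $D\le2d$. On $\mathcal T(r,\kappa)$ we have $1\le r\lambda_1\le\kappa$. Corollary~\ref{cor:spectrum}(a), with $P'=P$, gives the first two bounds. For the third, combine it with Proposition~\ref{prop:angles} and the inequality $1/(r\lambda_r)\le\kappa/(r\lambda_1)$:
\[
\frac1r\,\E\|\sin\Theta\|_F^2\le\frac{C\kappa}{r\lambda_1}\min\Bigl\{\frac{rd}N,\sqrt{\frac{r\lambda_1d}N}\Bigr\}\le C\kappa\min\Bigl\{\frac{rd}N,\sqrt{\frac dN}\Bigr\}.
\]

\medskip
\noindent\emph{Step 2: a family of tables.}
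We use a parameter $K$, equal to $1$ for the first two lower bounds and to $\kappa$ for the third. Put
\[
r_1=\lceil r/2\rceil,\qquad
m=\min\Bigl\{r_1,\Bigl\lceil\sqrt{\tfrac{\kappa N}{Kd}}\Bigr\rceil\Bigr\},\qquad
b=\Bigl\lfloor\frac{r_1}m\Bigr\rfloor,\qquad
t=\Bigl\lfloor\frac{d-r}{2b}\Bigr\rfloor .
\]
Then $r_1/2\le bm\le r_1$. Since $d\ge3r$, we also have $t\ge m$ and $bt\ge d/6$. By the choice of $m$,
\begin{equation}
\label{eq:nu}
\nu:=\min\Bigl\{1,\ \frac{Kmd}{24N},\ \frac\kappa{4m}\Bigr\}\ \ge\ \frac1{48}\min\Bigl\{1,\ \frac{Krd}N,\ \sqrt{\frac{K\kappa d}N}\Bigr\}.
\end{equation}
Define $\alpha,\eta>0$ by
\[
\alpha^2\bigl(r_1(1+\nu)+K(r-r_1)\bigr)=1,\qquad\eta^2=\frac{\nu r_1\alpha^2}{btm}.
\]

For $\omega=(\omega_1,\dots,\omega_b)$ with $\omega_l\in\{\pm1\}^{t\times m}$, define $A_\omega\in\R^{d\times k}$ as follows. Its first $r_1$ diagonal entries equal $\alpha$, and the next $r-r_1$ equal $\sqrt K\alpha$. Split the first $bm$ columns into $b$ groups of size $m$. Give group $l$ its own $2t$ rows among the last $d-r$, and place there the block
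\[
\frac\eta2\begin{pmatrix}J+\omega_l\\J-\omega_l\end{pmatrix},
\]
where $J$ is the $t\times m$ all-ones matrix. All other entries are zero. Each sign thus decides which of two cells has probability $\eta^2$, and $A_\omega$ is the amplitude matrix of a table.

Each block has squared Frobenius norm
\[
\nu r_1\alpha^2/b\le2\nu m\alpha^2\le\kappa\alpha^2/2\le(\kappa-1)\alpha^2 .
\]
So $\rho_\omega=A_\omega A_\omega^\top$ has rank $r$, with nonzero eigenvalues in $[\alpha^2,\kappa\alpha^2]$, and the table belongs to $\mathcal T(r,\kappa)$. Also $r_1\alpha^2\le2/K$. This is clear when $K=1$, and it follows from $r_1\le2(r-r_1)$ when $r\ge2$. Hence
\[
\eta^2\le\frac{12\nu}{Kmd}\le\frac1{2N}.
\]

\medskip
\noindent\emph{Step 3: separation of the ranges.}
Restrict $A_\omega$ to the columns of group $l$ and to its $m+2t$ rows. After an orthogonal change of the rows that does not depend on $\omega$, this submatrix is
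\[
G=\begin{pmatrix}\alpha I_m\\ \eta J/\sqrt2\\ \eta\,\omega_l/\sqrt2\end{pmatrix}.
\]
Let $G'$ be the corresponding matrix for a second sign array $\omega'$. Let $\Pi_l$ and $\Pi_l'$ project onto the ranges of $G$ and $G'$. The groups use disjoint rows and columns, so the ranges of $\rho_\omega$ and $\rho_{\omega'}$ satisfy
\[
\|\sin\Theta\|_F^2=\sum_l\|(I-\Pi_l')\Pi_l\|_F^2 .
\]

Let $H=I_m-\one\one^\top/m$ if $m\ge2$, and $H=1$ if $m=1$. Put $Q(\omega_l)=2+\eta^2\|\omega_l\|_2^2/\alpha^2$. In both cases $\|JH\|_2\le\|\omega_l\|_2$, so $\|GH\|_2^2\le\alpha^2Q(\omega_l)$. For any $X\in\R^{m\times m}$, the triangle and Cauchy--Schwarz inequalities give
\[
\|(\omega_l-\omega_l')H\|_F^2\le\bigl(\|\omega_lH-\omega_l'X\|_F+\|\omega_l'\|_2\|H-X\|_F\bigr)^2\le\frac{Q(\omega_l')}{\eta^2}\,\|GH-G'X\|_F^2 .
\]
The minimum of $\|GH-G'X\|_F$ over $X$ is $\|(I-\Pi_l')GH\|_F$, which is at most $\|(I-\Pi_l')\Pi_l\|_F\|GH\|_2$. Therefore
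\begin{equation}
\label{eq:sep}
\|(I-\Pi_l')\Pi_l\|_F^2\ge\frac{\eta^2}{\alpha^2}\cdot\frac{\|(\omega_l-\omega_l')H\|_F^2}{Q(\omega_l)\,Q(\omega_l')}.
\end{equation}

\medskip
\noindent\emph{Step 4: two draws from the posterior.}
Let $\omega$ be uniform, and generate the data from its table. Given the data, let $\omega'$ be an independent draw from the posterior law of $\omega$. A sign is known if one of its two cells was observed. The other signs are independent and uniform under the posterior. Each sign is unobserved with probability at least $1-N\eta^2\ge\frac12$.

The diagonal entries of the projector $H$ are at least $\frac12$. So $Z_l=\|(\omega_l-\omega_l')H\|_F$ satisfies $\E Z_l^2\ge tm/2$. Since $Z_l\le2\sqrt{tm}$, it follows that $\E Z_l\ge\sqrt{tm}/4$.

A uniform $t\times m$ sign matrix with $m\le t$ satisfies $\E\|\omega_l\|_2^4\le Ct^2$, by the tail bound in \cite[Theorem~4.4.5]{Ver}. Also $\eta^2t/\alpha^2=\nu r_1/(bm)\le2$. Hence $\E[Q(\omega_l)Q(\omega_l')]\le\E Q(\omega_l)^2\le C$. By \eqref{eq:sep} and Cauchy--Schwarz,
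\begin{equation}
\label{eq:replica}
\E\|\sin\Theta\|_F^2\ge\frac{\eta^2}{\alpha^2}\sum_{l=1}^b\frac{(\E Z_l)^2}{\E[Q(\omega_l)Q(\omega_l')]}\ge c_0\,\frac{\eta^2btm}{\alpha^2}=c_0\,\nu r_1 .
\end{equation}

\medskip
\noindent\emph{Step 5: conclusion.}
The pairs (data, $\omega$) and (data, $\omega'$) have the same law. For any metric $\mathsf d$, any parameter $\vartheta_\omega$ and any estimator $\widetilde\vartheta$, the triangle inequality therefore gives
\[
\E\,\mathsf d(\widetilde\vartheta,\vartheta_\omega)^2\ge\tfrac14\,\E\,\mathsf d(\vartheta_\omega,\vartheta_{\omega'})^2 .
\]
With $K=\kappa$, the lower bound for the embedding now follows from \eqref{eq:nu} and \eqref{eq:replica}.

With $K=1$ we have $\alpha^2\ge1/(2r)$. Let $\Pi'$ project onto the range of $\rho_{\omega'}$. The matrix $I-\Pi'$ annihilates every factor of $\rho_{\omega'}$, so
\[
\|A_\omega-A_{\omega'}\|_F^2\ge\dB(\rho_\omega,\rho_{\omega'})^2\ge\tr\bigl((I-\Pi')\rho_\omega\bigr)\ge\alpha^2\|\sin\Theta\|_F^2 .
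\]
By \eqref{eq:replica}, the mean of the right side is at least $c_0\nu$. Together with \eqref{eq:nu}, this proves the remaining two lower bounds.
\end{proof}

\section{Classification with the Estimated Amplitudes}
\label{sec:class}

Consider scheme (ii) of Example~\ref{ex:schemes}, with two independent training samples of $n$ respondents each. A new respondent belongs to class $y$ with probability $n_y/n$ and answers according to the laws of that class.

\begin{Definition}[Plug-in classifier]
Let $\widehat a_{j,y}$ be the part of column $y$ of $\widehat A$ that belongs to question $j$. Let $\widehat p_{j,y}$ be the entrywise square of $\widehat a_{j,y}/\|\widehat a_{j,y}\|_2$, or the uniform law if $\widehat a_{j,y}=0$. The answers $(z_1,\dots,z_q)$ are assigned to a class that maximizes $n_y\prod_j\widehat p_{j,y}(z_j)$.
\end{Definition}

\begin{Corollary}[Excess risk]
\label{cor:class}
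If $\rho$ has rank $r$, the expected error of this classifier exceeds the Bayes error by at most $C\sqrt{r(d+k)/n}$.
\end{Corollary}

\begin{proof}
The corresponding part of $A$ is $a_{j,y}=\sqrt{n_y/(nq)}\,\sqrt{p_{j,y}}$. Normalizing gives
\[
\bigl\|\sqrt{\widehat p_{j,y}}-\sqrt{p_{j,y}}\bigr\|_2\le2\|\widehat a_{j,y}-a_{j,y}\|_2/\|a_{j,y}\|_2 .
\]
Let $\mathsf P$ and $\widehat{\mathsf P}$ be the true and estimated joint laws of the class and the answers. Squared Hellinger distance is subadditive over products, so
\[
\bigl\|\sqrt{\widehat{\mathsf P}}-\sqrt{\mathsf P}\bigr\|_2^2\le\sum_y\frac{n_y}n\sum_j\bigl\|\sqrt{\widehat p_{j,y}}-\sqrt{p_{j,y}}\bigr\|_2^2\le4q\|\widehat A-A\|_F^2 .
\]
The Bayes rule for $\widehat{\mathsf P}$ has excess risk at most $\|\widehat{\mathsf P}-\mathsf P\|_1$ under $\mathsf P$. By Cauchy--Schwarz, this is at most $4\sqrt q\,\|\widehat A-A\|_F$. Apply Corollary~\ref{cor:spectrum}(a) with $N=nq$.
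\end{proof}

\section{Algorithmic Realization}
\label{sec:alg}

The estimator solves $L+2=O(\log(d+k))$ convex programs. The last of them has only $L+2$ variables. In each of the others, the objective is a sum of two functions with explicit proximal maps. For the nuclear norm, the map is soft thresholding of singular values. For the remaining terms, with the nonnegativity constraint and step size $\xi>0$, it acts entrywise by
\[
z_c\longmapsto\frac{z_c+\sqrt{z_c^2+4\xi(1+\xi)\widehat P_c}}{2(1+\xi)}.
\]
When $k\le d$, one iteration of a splitting method therefore costs $O(dk^2)$ operations, the order of the spectral step in \cite{BFR}.

Exact minimizers are not required. By strong convexity, a feasible point whose objective is within $1/N$ of the minimum lies within $\sqrt{2/N}$ of the minimizer in Frobenius norm. The aggregation step in the proof of Theorem~\ref{thm:oracle} applies to any nonnegative candidates computed from the first sample. Solving every program to this accuracy, and normalizing the result, thus changes only the constants.

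\section{Discussion and Limitations}

The square root plays three roles in these results. It turns Hellinger distance into a Frobenius norm while keeping the negative log-likelihood convex. It gives the noise matrix the same variance on every cell of positive probability. Finally, it produces a nonnegative matrix, whose largest singular value limits how widely the mass can spread. The last fact is responsible for the rate $\sqrt{\kappa d/N}$, which improves on the parameter count whenever $N<r^2d/\kappa$.

The results have several limitations. First, the lower bounds are proved for i.i.d.\ sampling with $d\ge\max(k,3r)$, and for the other sampling schemes we give only upper bounds. Second, the rate for the embedding concerns the average over the principal angles. We make no rank-free claim for the largest angle. Third, the comparison matrix in Theorem~\ref{thm:oracle} must be nonnegative, which a truncated singular value decomposition of $A$ need not be. Choosing $B=A$ charges the eigenvalues beyond the $r$-th through $\sqrt{\Delta/N}\sum_{j>r}\sqrt{\lambda_j}$, and this can exceed $\sum_{j>r}\lambda_j$. Fourth, Corollary~\ref{cor:class} concerns a likelihood rule and not the kernel density classifier of \cite{BFR}. Finally, the constants are large, and we report no numerical experiments.

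\section{Conclusions and Future Work}

Under the hypotheses of Theorem~\ref{thm:main}, the accuracy with which a categorical density matrix and its embedding can be learned is determined, up to constants, by the rank, the condition number and the number of observations per category. A convex regularization of the square-root lifting attains this accuracy, including on tables where almost every cell is empty.

Two questions remain open. One is whether an efficient estimator can compete with arbitrary signed low-rank approximations of $A$. The other is the optimal rate for $\rho$ when the classes far outnumber the categories, where $\rho$ may be easier to learn than the table.

\end{document}
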